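# Below the Hovering Width: A Spectral Criterion for Chance-Constrained Planning through Long Narrow Passages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief-space planners can guarantee coverage by inflating obstacles by a margin that the robot is able to maintain forever. A robot crosses a passage in finite time, however, and may need less room than that. We determine how much less for long passages. We consider a planar linear Gaussian robot with decoupled axes, nondegenerate noise, symmetric bounded vehicle constraints and affine feedback. We assume that its minimum-variance hovering problem has a regular solution and that an explicit constant $\kappa$ is positive. Both conditions hold for standard double and triple integrators when only the input bound binds. For passages close to the hovering width, passability is decided by the sign of the lowest eigenvalue of a one-dimensional Schrödinger operator, maximized over timings of the crossing. Its potential is the clearance along the crossing. In particular, the narrowest passable straight corridor of length $L$ is below the hovering width by a fraction $(\pi^2\ell^2+o(1))/L^2$, for a length $\ell$ determined by the robot. A shallow wedge obeys a two-thirds power law with an Airy constant. Gains of a fixed period improve on the hovering variance only by an amount exponentially small in the duration.

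## I. Introduction

A robot subject to motion noise needs room for its uncertainty. Feedback can compress that uncertainty, but actuator limits restrict how far. Whether a goal is reachable under chance constraints therefore often depends on one narrow passage.

Belief roadmaps [2] and chance-constrained covariance steering [3], [4] establish reachability by constructing trajectories. The PRISM planner of Rose, Jewison and How [1] adds a completeness guarantee. It shrinks the covariance, maintains it with a repeated block of gains, and inflates the obstacles by $\Phi^{-1}(1-\epsilon)\sqrt{r^\star}$, where $r^\star$ bounds the position variance during the block. Passages of larger radius remain open. This raises the question of which passages closed by the inflation can in fact be crossed.

Work on covariance reachability addresses related questions. Liu and Tsiotras [5] characterize the reachable covariances without constraints. Kumagai and Oguri [6] show that optimal history-affine policies for chance-constrained steering can be made Markovian. The work closest to ours is stationary design under variance or chance constraints [7], [8]. It yields the smallest width in which a robot can hover indefinitely, but does not address finite stays below that width.

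Finite stays beyond a threshold are well studied for dynamical systems with a saddle-node bifurcation. The inverse-square-root passage time is classical [9], and temporary overshoots are analyzed in [10], [11]. Here no bifurcating system is given, and an impossibility proof must cover every feedback schedule and every mean trajectory. We use storage functions [12], the correspondence between Riccati inequalities and positive quadratic forms [13], IMS localization [14], and disturbance-response coordinates [15].

Under the assumptions stated in Sections II and III, our contributions are:

1. Matching upper and lower bounds on temporary reductions of the position variance. The least variance that can be held for $T$ steps is the hovering variance minus $(\pi^2\kappa+o(1))/T^2$.
2. A proof that gains of a fixed period achieve only an exponentially small reduction.
3. For $\kappa>0$, a spectral criterion for long symmetric passages with any continuous profile. It gives sharp asymptotic widths for corridors, and its proof extends to wedges and rounded necks.
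4. A proof that $\kappa>0$ for standard discretized integrator chains when only the input bound binds.

## II. Problem Statement

### A. Notation and Mathematical Preliminaries

A bar denotes a mean, $\mathrm{sd}$ a standard deviation, and $\mathbf e_1$ a first coordinate vector. Superscripts such as $Z^{ux}$ select blocks of a matrix partitioned by state and input. We fix a risk $\epsilon\in(0,1/2)$ and put $\beta=\Phi^{-1}(1-\epsilon)$, where $\Phi$ is the standard normal distribution function. Constants $C$ may change from line to line.

### B. Problem

The robot has a *lateral* axis with state $x=(y,s)\in\mathbb R^n$ and input $u\in\mathbb R^m$. It has a *forward* axis with state $x^f=(\xi,s^f)$ and input $u^f$. Its position is $(\xi,y)\in\mathbb R^2$, and

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x^f_{k+1}=A^fx^f_k+B^fu^f_k+w^f_k. \tag{1}$$

The noises are independent centered Gaussians with covariances $W$ and $W^f$. Write $z=(x,u)$ and $z^f=(x^f,u^f)$.

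**Assumption II.1.** Both axes are controllable, $W,W^f\succ0$, and $A^f\mathbf e_1=\mathbf e_1$. There are finitely many *vehicle constraints*, of the form $|a^Tz|\le b$ or $|a^Tz^f|\le b$. Each involves just one of $s,u,s^f,u^f$, and together they confine these four vectors to bounded sets.

As in [1], a trajectory is generated by time-varying affine state feedback. The feedback may couple the axes. The *ellipse* at step $k$ is the image of the unit disc under $\beta\,\mathrm{Cov}((\xi_k,y_k))^{1/2}$, centered at $(\bar\xi_k,\bar y_k)$.

**Definition II.1 (Soundness).** A trajectory is *sound* if, at each step, its ellipse lies in a convex polygon contained in the free space and every vehicle constraint holds in the form

$$|a^T\bar z_k|+\beta\,\mathrm{sd}(a^Tz_k)\le b, \tag{2}$$

with $z^f$ in place of $z$ for the forward axis. It must begin at the start distribution and end at the goal mean with covariance at most $\Sigma_{\mathcal G}$.

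These are the per-step, per-face chance constraints of [1]. Following [1], call $cI$ *$\delta$-strictly shrinkable* if some finite gain sequence takes it to a covariance at most $(c-\delta)I$ while satisfying (2) at zero mean with $b-\delta$ in place of $b$.

**Assumption II.2.** The start and goal means vanish except in the coordinate $\xi$. Their covariances satisfy $\Sigma_{\mathcal I}\preceq c_{\mathcal I}I$ and $\Sigma_{\mathcal G}\succeq c_{\mathcal G}I$, where $c_{\mathcal I}I$ and $c_{\mathcal G}I$ are $\delta$-strictly shrinkable for some $\delta>0$.

**Problem II.1.** *Let the free space consist of two rooms $[-2R,0]\times[-R,R]$ and $[L,L+2R]\times[-R,R]$, joined by the passage $\{0\le\xi\le L,\ |y|\le\rho(\xi)\}$. Place the start and goal means at the room centers. For which half-widths $\rho(\cdot)$ does a sound trajectory exist?*

We call such a passage *passable*. Section III defines the hovering width and $\kappa$. Section IV treats the lateral covariance, and Section V applies the results to passages. Section VI works out an example. All proofs are in the Appendix.

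## III. Covariance Steering Preliminaries

Write the lateral vehicle constraints as $|a_i^Tz|\le b_i$ for $1\le i\le M$. Put $r_i=(b_i/\beta)^2$ and $a_0=\mathbf e_1$. For a stabilizing gain $K$, let $\Sigma(K)$ and $Z(K)$ be the stationary covariances of $x$ and $z$.

**Problem III.1 (Hover).** *Minimize $a_0^TZ(K)a_0$ over stabilizing $K$, subject to $a_i^TZ(K)a_i\le r_i$ for $1\le i\le M$.*

This problem can be written as a semidefinite program [8]. Let $r_0$ be its value. We call $\rho_\infty=\beta\sqrt{r_0}$ the *hovering half-width*.

For a minimizer $K_*$, put $F=A+BK_*$, $\Sigma_*=\Sigma(K_*)$ and $Z_*=Z(K_*)$. For a symmetric matrix $Q$ acting on $z$, define $X_Q,G_Q,J_Q$ by

$$X_Q=F^TX_QF+\begin{bmatrix}I\\K_*\end{bmatrix}^TQ\begin{bmatrix}I\\K_*\end{bmatrix},$$

$$G_Q=Q^{ux}+Q^{uu}K_*+B^TX_QF,\qquad J_Q=Q^{uu}+B^TX_QB.$$

All three are linear in $Q$. For $Q=a_ia_i^T$ we write $X_i,G_i,J_i$.

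A *lateral process* is a square-integrable solution of the first equation in (1) in which $w_k$ is independent of $z_k$. Its feedback may be nonlinear. We write

$$\Sigma_k=\mathrm{Cov}(x_k),\qquad Z_k=\mathrm{Cov}(z_k),\qquad e_k=u_k-\bar u_k-K_*(x_k-\bar x_k).$$

The following is the usual completion of squares.

**Lemma III.1.** *Every lateral process satisfies*

$$\mathrm{tr}\,Q(Z_k-Z_*)+\mathrm{tr}\,X_Q(\Sigma_{k+1}-\Sigma_k)=2\,\mathbb E[e_k^TG_Qx_k]+\mathbb E[e_k^TJ_Qe_k]. \tag{3}$$

*The gradient of $\mathrm{tr}\,QZ(K)$ at $K_*$ is $2G_Q\Sigma_*$.*

**Assumption III.1 (Regular hover).** Problem III.1 has a minimizer $K_*$, whose active constraints we number $1,\dots,q$. The matrices $G_1,\dots,G_q$ are linearly independent. The Lagrange multipliers in $\sum_{i=0}^q\lambda_iG_i=0$, with $\lambda_0=1$, are positive. Finally, $H:=\sum_{i=0}^q\lambda_iJ_i\succ0$.

Put $P=\sum_{i=0}^q\lambda_iX_i$, and let $\hat G$ be $G_Q$ for $Q=\mathrm{diag}(P,0)$. Give the $m\times n$ matrices the inner product $\langle G,G'\rangle=\mathrm{tr}(H^{-1}G\Sigma_*G'^T)$. Let

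$$G_\perp=\hat G-\sum_{i=1}^q\alpha_iG_i$$

be the component of $\hat G$ orthogonal to $G_1,\dots,G_q$. Define

$$\kappa=4\langle G_\perp,G_\perp\rangle,\qquad \Delta=2H^{-1}G_\perp. \tag{4}$$

Once Problem III.1 is solved, computing $\kappa$ takes only Lyapunov equations and a least-squares fit. To first order, moving the gain along $\Delta$ changes the stored uncertainty $\mathrm{tr}\,P\Sigma$ at rate $\kappa$ and leaves the position variance and the active constraints unchanged.

## IV. Reachability of the State Covariance below the Hovering Limit

Assumptions II.1 and III.1 hold throughout this section. A lateral process is *admissible* if $\mathrm{Var}(a_i^Tz_k)\le r_i$ for all $i\ge1$ at all its steps. Its initial law is unrestricted. Put $\eta_k=\mathrm{Var}(y_k)-r_0$.

### A. Reachability with Time-Varying Gains

**Theorem IV.1.**

*(a) Fix $\tau,C_0>0$ and $\psi\in C_c^\infty(0,\tau)$. There is $C$ such that, for all small $h>0$, every admissible process on $0\le k\le\tau/h$ with $\eta_k\le C_0h^2$ satisfies*

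$$\frac1h\sum_k\psi(hk)^2\eta_k+\kappa\int\psi'^2\ \ge\ -C\sqrt h. \tag{5}$$

*(b) Fix $\zeta\in C_c^\infty(\mathbb R)$ and $\theta>0$. For all small $h$ there are gains*

$$K_k=K_*+h\,\zeta(hk)\Delta+O(h^2),\qquad k\in\mathbb Z,$$

*whose covariance trajectory satisfies $Z_k=Z_*+O(h)$, is admissible with a positive margin independent of $k$, and obeys*

$$\eta_k\le h^2\left[\kappa\,(\zeta^2-\zeta')(hk)+\theta\right]. \tag{6}$$

The substitution $\zeta=-\psi'/\psi$ turns $\zeta^2-\zeta'$ into $\psi''/\psi$. This is why the two bounds match.

**Corollary IV.1.** *The infimum of $\max_{0\le k\le T}\mathrm{Var}(y_k)$ over admissible processes is*

$$r_0-\frac{\pi^2\kappa+o(1)}{T^2}\qquad(T\to\infty).$$

PRISM holds the variance at or below $r^\star$ forever, so $r^\star\ge r_0$. Its obstacle inflation therefore closes every passage narrower than $\rho_\infty$.

### B. Reachability with Periodic Gains

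**Theorem IV.2.** *For each period $N$ there are $C,c>0$ such that every admissible process with $u_k-\bar u_k=K_k(x_k-\bar x_k)$ and $K_{k+N}=K_k$ satisfies*

$$\max_{0\le k\le T}\mathrm{Var}(y_k)\ge r_0-Ce^{-cT}.$$

Thus gains of a fixed period sustain a small variance deficit $\eta$ for $O(\log(1/\eta))$ steps. When $\kappa>0$, the best schedule sustains it for $(\pi+o(1))\sqrt{\kappa/\eta}$ steps.

### C. Positivity of $\kappa$

If $n=m=q=1$, then $\kappa=0$, because $G_1$ spans the whole space. Higher-order axes behave differently.

**Theorem IV.3.** *Let $m=1$, and suppose the transfer function from $u$ to $y$ is $\mathsf b(\omega)/(\omega-1)^n$ for a polynomial $\mathsf b$ with $\mathsf b(1)\ne0$. Suppose that, for some $\lambda>0$, the stationary LQ gain for the cost $y^2+\lambda u^2$ meets the input bound with equality and all other lateral constraints strictly. Then Assumption III.1 holds automatically, with $q=1$. Moreover, $\kappa>0$ in each of the following cases:*

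- *$\deg\mathsf b\le n-2$;*
- *$\mathsf b$ has a zero in $[-1,0)$ and none in $[0,1]$.*

The first case covers forward-Euler integrator chains of every order $n\ge2$. The second covers the zero-order-hold double and triple integrators, whose numerators are proportional to $\omega+1$ and $\omega^2+4\omega+1$.

## V. Theoretical Results

Assumptions II.1, II.2 and III.1 hold throughout this section, and $\kappa>0$.

A *cruise at speed $\tilde v$* consists of a stabilizing forward gain and a vector $\hat z=(\hat x,\hat u)$ with zero position component such that

$$A^f\hat x+B^f\hat u=\hat x+\tilde v\,\mathbf e_1.$$

We also require the forward constraints (2) to hold strictly for the mean $\hat z$ and the gain's stationary covariance. The *top speed* $v$ is the supremum of the cruise speeds. Define a length $\ell$ by

$$\ell^2=\frac{\kappa v^2}{2r_0}. \tag{7}$$

For a continuous function $U$ on an interval $J$, let

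$$\Lambda(U;J)=\inf\left\{\int_J\ell^2\psi'^2+U\psi^2:\ \psi\in C_c^\infty(\mathrm{Int}\,J),\ \int_J\psi^2=1\right\}.$$

This is the lowest Dirichlet eigenvalue of $-\ell^2\,d^2/dt^2+U$.

A *crossing* is a 1-Lipschitz map $\gamma:[0,\tau]\to[0,1]$, of any duration $\tau$, with $\gamma(0)=0$ and $\gamma(\tau)=1$. It may wait or reverse. For $V\in C[0,1]$, put

$$\mathcal E(V)=\sup_\gamma\Lambda(V\circ\gamma;[0,\tau]).$$

**Theorem V.1 (Passability).** *There is $R_0$, depending only on the robot and the data of Assumption II.2, with the following property. Fix $R\ge R_0$ and $V\in C[0,1]$, and let*

$$\rho(\xi)=\rho_\infty\left(1+L^{-2}V(\xi/L)\right). \tag{8}$$

- *If $\mathcal E(V)>0$, the passage is passable for all sufficiently large $L$.*
- *If $\mathcal E(V)<0$, then for all sufficiently large $L$ there is no sound trajectory of any duration.*

Since $\mathcal E(V-c)=\mathcal E(V)-c$, the theorem locates the critical width for every profile to within $o(L^{-2})$. Piecewise linear profiles give polygonal obstacles.

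**Corollary V.1 (Corridors).** *If $V(t)$ is a nondecreasing function of $|t-\frac12|$, then $\mathcal E(V)=\Lambda(V;[0,1])$. For fixed $R\ge R_0$, the infimum of the passable half-widths of a straight corridor is*

$$\rho_\infty\left(1-\frac{\pi^2\ell^2+o(1)}{L^2}\right)\qquad(L\to\infty).$$

For $\nu\ge1$, let $E_\nu$ be the lowest eigenvalue of $-d^2/dt^2+|t|^\nu$ on $\mathbb R$. Thus $E_2=1$, and $E_1\approx1.0188$ is the absolute value of the first zero of $\mathrm{Ai}'$.

**Theorem V.2 (Necks).** *Fix $R\ge R_0$ and $\nu\ge1$. Let the free space be $\{|y|\le\min(R,\rho_0+\mu|\xi|^\nu)\}$. Place the start and goal on opposite sides, at distance $R$ beyond the points where the half-width reaches $R$. As $\mu\to0$, the infimum of the passable values of $\rho_0$ is*

$$\rho_\infty-(E_\nu+o(1))\,(\rho_\infty\ell^2)^{\nu/(\nu+2)}\mu^{2/(\nu+2)}.$$

For a wedge of slope $\mu$, the saving is asymptotic to $E_1(\rho_\infty\ell^2\mu^2)^{1/3}$.

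The proofs use three lemmas. Call a sequence of positive semidefinite matrices $Z_k$ an *envelope* if

$$Z_k^{xx}\succ0,\qquad Z_{k+1}^{xx}\succeq[A\ B]Z_k[A\ B]^T+W.$$

This definition and the next lemma apply to either axis and to the whole robot. Part (a) is the standard covariance relaxation; compare [4], [8].

**Lemma V.1 (Splicing).**

*(a) If $\Sigma_{k_0}\preceq Z_{k_0}^{xx}$ for an envelope $Z$, then the gains $Z_k^{ux}(Z_k^{xx})^{-1}$ give $\mathrm{Cov}(z_k)\preceq Z_k$ for $k\ge k_0$. A constant envelope $Z$ gives a stabilizing gain with $Z(K)\preceq Z$.*

*(b) Let $Z^0,Z^1$ be bounded envelopes and $\alpha>0$. Some envelope passes from $(1+\alpha)Z^0_k$ to $(1+\alpha)Z^1_k$ through their convex combinations. The transition can begin at any step, and its length depends only on $\alpha$, $W$ and the size of the envelopes.*

**Lemma V.2 (Top speed).** *We have $0<v<\infty$. For each $\tilde v>v$ there is $C$ such that every trajectory obeying the vehicle constraints satisfies*

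$$|\bar\xi_{k+j}-\bar\xi_k|\le\tilde vj+C\qquad(j\ge0).$$

The last lemma shows that a long, tilted ellipse gives no advantage at this order. For a speed $\tilde v>0$, let $\tilde\ell,\tilde\Lambda,\tilde{\mathcal E}$ denote the quantities above with $\tilde v$ in place of $v$.

**Lemma V.3 (Tilting).** *Let $V$ be continuous on a compact interval $J$, and let $\gamma:[0,\tau]\to J$ be continuous. Put $h=\tilde v/L$. Suppose that, along a sequence $L\to\infty$, there are trajectories on $0\le k\le\tau/h$ obeying the vehicle constraints such that:*

1. *$\max_k|\bar\xi_k/L-\gamma(hk)|\to0$;*
2. *$\mathrm{sd}(\xi_k)\le CL$ and $\mathrm{Var}(y_k)\ge W_{11}$;*
3. *the two points of each ellipse with extreme $y$ satisfy $\xi/L\in J$ and $|y|\le\rho(\xi)$, with $\rho$ as in (8).*

*Then $\tilde\Lambda(V\circ\gamma;[0,\tau])\ge0$.*

## VI. Worked Example

Take

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad W=I.$$

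Let the input variance bound be $9/7$, and let the velocity variance bound exceed $11/7$. The hover solution has $\lambda_1=3$, $H=9$ and

$$K_*=-\begin{bmatrix}\tfrac13&1\end{bmatrix},\qquad \Sigma_*=\frac17\begin{bmatrix}36&-9\\-9&11\end{bmatrix},\qquad P=\begin{bmatrix}3&3\\3&6\end{bmatrix}.$$

The Lyapunov equations give $G_1=-\frac1{14}[5\ \ 9]$ and $\hat G=\frac17[18\ \ 45]$. Hence

$$r_0=\frac{36}7,\qquad \kappa=\frac{180}{109},\qquad \Delta=\frac1{109}\begin{bmatrix}-12&22\end{bmatrix},\qquad \ell^2=\frac{35}{218}v^2.$$

A long corridor can be narrower than the hovering width by a fraction asymptotic to $\frac{35\pi^2}{218}(v/L)^2\approx1.58\,(v/L)^2$.

The schedule for a corridor uses an increasing $\zeta$. The robot enters with a lower position gain and more damping than $K_*$, and it leaves with a higher position gain and less damping. To first order, its position and input variances stay constant while its velocity variance grows.

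## VII. Conclusion

For the robots considered here with $\kappa>0$, the hovering width is the limiting threshold for long passages. The first correction is given by a Schrödinger eigenvalue, and the robot enters the relative correction only through $\ell$. Slowly varying gains attain it.

The results are asymptotic and give no explicit minimum length $L$. They leave open the borderline case $\mathcal E(V)=0$, irregular hover solutions, and robots whose axes share actuators.

## Appendix

Since $F$ is stable, it and all nearby matrices are uniform contractions in a suitable Euclidean norm. Consequently, for a recursion driven by $F$, the $\ell^2$ and $\ell^\infty$ norms of the solution are controlled by the initial value and the corresponding norm of the forcing.

By Assumption II.1, the vehicle constraints bound the means and variances of $s,u,s^f,u^f$. They therefore also bound those of $\xi_{k+1}-\xi_k$.

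**Proof of Lemma III.1.** Substituting $u=K_*x+e$ gives

$$z^TQz+(Ax+Bu)^TX_Q(Ax+Bu)-x^TX_Qx=2e^TG_Qx+e^TJ_Qe.$$

Apply this to the centered process and take expectations. The second term becomes $\mathrm{tr}\,X_Q(\Sigma_{k+1}-W)$. The stationary process of $K_*$ shows that $\mathrm{tr}\,X_QW=\mathrm{tr}\,QZ_*$, which gives (3).

For the stationary process of a nearby gain $K$, the right side of (3) is $2\,\mathrm{tr}((K-K_*)^TG_Q\Sigma_*)+O(\|K-K_*\|^2)$. This gives the gradient. ∎

**Proof of Theorem IV.1.** For $0\le i\le q$, put

$$\eta_{i,k}=\mathrm{Var}(a_i^Tz_k)-r_i,\qquad \tilde\Sigma_k=\Sigma_k-\Sigma_*,\qquad p_k=\mathrm{tr}\,P\tilde\Sigma_k,\qquad d_k=\mathbb E[e_k^THe_k].$$

With $Q=\sum_i\lambda_ia_ia_i^T$, identity (3) reads

$$\sum_{i=0}^q\lambda_i\eta_{i,k}=d_k-(p_{k+1}-p_k). \tag{9}$$

*Part (a), preliminary estimates.* Let $T=\lfloor\tau/h\rfloor$. The hypotheses bound $Z_k$ uniformly. They also give $|\eta_{i,k}|\le2C_0h^2-\eta_{i,k}$. Summing (9), for $0\le k_-<k_+\le T$ we obtain

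$$\sum_{k_-\le k<k_+}\Big(d_k+\sum_i\lambda_i|\eta_{i,k}|\Big)\le p_{k_+}-p_{k_-}+Ch. \tag{10}$$

By Cauchy–Schwarz, $\tilde\Sigma_{k+1}=F\tilde\Sigma_kF^T+O(\sqrt{d_k})$. Thus (10) and stability imply

$$\sum_{k<T}d_k\le C,\qquad \sum_{k\le T}\|\tilde\Sigma_k\|^2\le C. \tag{11}$$

In particular, $\sum\sqrt{d_k}$ and $\sum\|\tilde\Sigma_k\|$ are $O(h^{-1/2})$.

On each side of the support of $k\mapsto\psi(hk)$, the number of available steps is of order $1/h$. By (11), we can choose $k_-$ and $k_+$ on the two sides, at least three steps from the support, with $|p_{k_\pm}|\le C\sqrt h$. For this choice, the left side of (10) is $O(\sqrt h)$.

*Part (a), main estimate.* Put $\phi_k=\psi(hk)^2$ and $D_k=\phi_k-\phi_{k-1}$. Since $\eta_{i,k}\le0$ for $i\ge1$, summation by parts in (9) gives

$$\sum\phi_k\eta_k\ge\sum\phi_kd_k+\sum D_kp_k. \tag{12}$$

Now apply (3) to $Q=\mathrm{diag}(P,0)-\sum_{i=1}^q\alpha_ia_ia_i^T$, for which $G_Q=G_\perp$:

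$$p_k=2\,\mathbb E[e_k^TG_\perp x_k]+\sum_{i=1}^q\alpha_i\eta_{i,k}+O(d_k)-\mathrm{tr}\,X_Q(\tilde\Sigma_{k+1}-\tilde\Sigma_k).$$

Multiply by $D_k=O(h)$ and sum. The second and third terms contribute $O(h^{3/2})$ by (10). The last term also contributes $O(h^{3/2})$, by summation by parts and $D_k-D_{k-1}=O(h^2)$.

For the first term, Cauchy–Schwarz gives

$$2\,|\mathbb E[e_k^TG_\perp x_k]|\le\sqrt{d_k\kappa_k},\qquad \kappa_k:=4\,\mathrm{tr}(H^{-1}G_\perp\Sigma_kG_\perp^T)=\kappa+O(\|\tilde\Sigma_k\|).$$

Also $D_k=2h\psi\psi'+O(h^2)$, with the functions evaluated at $hk$. Hence (12) yields

$$\begin{aligned}\sum\phi_k\eta_k&\ge\sum\left(\psi^2d_k-2h|\psi\psi'|\sqrt{d_k\kappa_k}\right)-Ch^{3/2}\\&\ge-h^2\sum\psi'^2\kappa_k-Ch^{3/2}\\&\ge-h\kappa\int\psi'^2-Ch^{3/2}.\end{aligned}$$

Dividing by $h$ proves (5).

*Part (b).* Let $\Sigma'$ be the derivative of $\Sigma(K)$ at $K_*$ along $\Delta$. For every $G$ we have $2\,\mathrm{tr}(\Delta^TG\Sigma_*)=4\langle G,G_\perp\rangle$. Since $G_0$ lies in the span of $G_1,\dots,G_q$, Lemma III.1 gives

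$$\mathrm{tr}(\Delta^TG_i\Sigma_*)=0\quad(0\le i\le q),\qquad \mathrm{tr}\,P\Sigma'=\mathrm{tr}(H\Delta\Sigma_*\Delta^T)=\kappa. \tag{13}$$

Set $K_k=K_*+h\zeta(hk)\Delta+h^2\Xi(hk)$. The function $\Xi$, chosen below, is smooth and constant outside a compact set. For small $h$, the matrices $F_k=A+BK_k$ are uniform contractions. The covariance recursion therefore has a unique bounded solution on $\mathbb Z$.

The difference $Y_k=\Sigma_k-\Sigma(K_k)$ satisfies

$$Y_{k+1}=F_kY_kF_k^T-\big(\Sigma(K_{k+1})-\Sigma(K_k)\big).$$

The first differences of $K_k$ are $O(h^2)$ and the second differences are $O(h^3)$. Thus $Y_k=O(h^2)$, and differencing the recursion gives $Y_{k+1}-Y_k=O(h^3)$. Consequently

$$\Sigma_k=\Sigma_*+h\zeta\Sigma'+O(h^2),\qquad \Sigma_{k+1}-\Sigma_k=h^2\zeta'\Sigma'+O(h^3).$$

Insert these expansions in (3). By (13), the terms of order $h$ vanish. For $0\le i\le q$, uniformly in $k$,

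$$\eta_{i,k}=h^2\left[2\,\mathrm{tr}(\Xi^TG_i\Sigma_*)+c_i\zeta^2-\zeta'\,\mathrm{tr}\,X_i\Sigma'\right]+O(h^3),$$

where $c_i=2\,\mathrm{tr}(\Delta^TG_i\Sigma')+\mathrm{tr}(J_i\Delta\Sigma_*\Delta^T)$. By (13) and $\sum\lambda_iG_i=0$, the sum of the brackets with weights $\lambda_i$ is $\kappa(\zeta^2-\zeta')$.

The matrices $G_1\Sigma_*,\dots,G_q\Sigma_*$ are independent. We can therefore choose $\Xi$, affine in $(\zeta^2,\zeta')$, so that each bracket with $i\ge1$ equals a prescribed constant $-\theta'<0$. The bracket with $i=0$ is then

$$\kappa(\zeta^2-\zeta')+\theta'\sum_{i\ge1}\lambda_i.$$

Taking $\theta'$ small and then $h$ small gives (6) and a margin in the active constraints. The inactive constraints keep their margins because $Z_k=Z_*+O(h)$. ∎

**Proof of Corollary IV.1.** Take $h=1/T$. Hovering attains $r_0$, so for the lower bound we may assume $\eta_k\le0$. For any $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, inequality (5) gives

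$$T^2\max_k\eta_k\ge-\kappa\int\psi'^2-o(1).$$

The infimum of $\int\psi'^2$ is $\pi^2$.

For the upper bound, fix $0<c<\pi$ and choose $\zeta$ equal to $c\tan(c(t-\frac12))$ on $[0,1]$. There $\zeta^2-\zeta'=-c^2$. Apply (6), then let $c\to\pi$ and $\theta\to0$. ∎

**Proof of Theorem IV.2.** Suppose $\eta_k\le-\eta<0$ for $0\le k\le T$. The covariances are bounded, and (9) gives $p_{k+1}-p_k\ge d_k+\eta$. Hence $\sum_{k<T}d_k\le C$.

For $k\ge1$ we have $\Sigma_k\succeq W$, so $d_k\ge\|K_k-K_*\|^2/C$. Each gain occurs at least $\lfloor(T-1)/N\rfloor$ times in $1\le k<T$. For large $T$, all gains are therefore close to $K_*$, and the matrices $F_k=A+BK_k$ are uniform contractions.

By periodicity,

$$\Sigma_{k+N+1}-\Sigma_{k+1}=F_k(\Sigma_{k+N}-\Sigma_k)F_k^T.$$

It follows that $N\eta\le p_T-p_{T-N}\le Ce^{-cT}$. Enlarging $C$ covers the remaining values of $T$. ∎

**Proof of Theorem IV.3.** Write $K$ for the LQ gain and $c=\mathbf e_1\in\mathbb R^n$. The realization is minimal because $\mathsf b(1)\ne0$, so $\det(\omega I-A)=(\omega-1)^n$.

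The gain $K$ is stabilizing and minimizes $\mathrm{Var}(y)+\lambda\mathrm{Var}(u)$. It therefore solves Problem III.1, with $G_0+\lambda G_1=0$ and $H=\lambda+B^TPB>0$. The first identity reads $\lambda K+B^TPF=0$. Thus $(I+\lambda^{-1}BB^TP)F=A$, and $F$ is invertible.

Define

$$f_0(\omega)=\sum_{k\ge0}c^TF^kB\,\omega^{k+1},\qquad f_1(\omega)=1+\sum_{k\ge0}KF^kB\,\omega^{k+1}.$$

The closed-loop transfer functions give

$$f_0(1/\omega)=\frac{\mathsf b(\omega)}{\det(\omega I-F)},\qquad f_1(1/\omega)=\frac{(\omega-1)^n}{\det(\omega I-F)}.$$

In particular, $f_1$ has no zeros in the open unit disc, and $f=f_0/f_1$ is analytic there.

Expanding the Lyapunov equations as series gives $G_0=c^Tf_0(F)$ and $G_1=Kf_1(F)$. Hence $\lambda K=-c^Tf(F)$. Moreover,

$$X_{\mathrm{diag}(P,0)}=\sum_{k\ge0}(k+1)(F^T)^k(cc^T+\lambda K^TK)F^k,$$

so $\hat G=c^TFf_0'(F)+\lambda KFf_1'(F)$. For real $\alpha$ it follows that

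$$\hat G-\alpha G_0=c^T\big[f_1\cdot(\omega f'-\alpha f)\big](F). \tag{14}$$

The pair $(c^T,F)$ is observable. Indeed, an eigenvector of $F$ annihilated by $c^T$ is annihilated by $K=-c^Tf(F)/\lambda$, so it would be an unobservable eigenvector of $A$. Therefore, for analytic $g$, the equation $c^Tg(F)=0$ forces $g$ to vanish at the eigenvalues of $F$ with their algebraic multiplicities. These are $n$ zeros in $0<|\omega|<1$.

The function $f_0$ has at most $n-1$ such zeros. Hence $G_0\ne0$ and $G_1\ne0$, which completes the verification of Assumption III.1.

Suppose $\kappa=0$. Then (14) vanishes for some real $\alpha$. After replacing $\omega$ by $1/\omega$, the polynomial

$$\mathsf p(\omega)=(\omega-1)\big(\omega\mathsf b'(\omega)+\alpha\mathsf b(\omega)\big)-n\omega\mathsf b(\omega)$$

has $n$ zeros with $|\omega|>1$. It is nonzero because $\mathsf p(1)=-n\mathsf b(1)$, and its degree is at most $\deg\mathsf b+1\le n$. In the first case, this is already a contradiction.

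In the second case, let $\omega_1$ be the largest zero of $\mathsf b$ in $[-1,0)$. Changing sign if needed, assume $\mathsf b>0$ on $(\omega_1,1]$. Then

$$\mathsf p(\omega_1)=(\omega_1-1)\omega_1\mathsf b'(\omega_1)\ge0>\mathsf p(1).$$

So $\mathsf p$ has a further zero in $[-1,1)$, again a contradiction. ∎

**Proof of Theorem V.1.** Every crossing has $\tau\ge1$, so $\mathcal E(V)$ is finite. As a function of $\ell$, the quantity $\mathcal E(V)-\min V$ is nondecreasing, while its ratio to $\ell^2$ is nonincreasing. It is therefore continuous. We may thus replace $v$ by a slightly larger or smaller $\tilde v$ without changing the sign of $\mathcal E(V)$.

With $h=\tilde v/L$, formula (8) gives

$$\big(\rho(\xi)/\beta\big)^2=r_0+h^2\frac{\kappa}{\tilde\ell^2}V(\xi/L)+r_0L^{-4}V(\xi/L)^2. \tag{15}$$

We take $R_0>\rho_\infty$ and enlarge it below.

*Impossibility.* Choose $\tilde v>v$ with $\tilde{\mathcal E}(V)<0$. Suppose sound trajectories exist along a sequence $L\to\infty$.

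Consider a step at which the mean is inside the passage, at distance $D$ from the nearer end. The outer walls give $\beta\,\mathrm{sd}(\xi_k)\le D+2R$ and $\beta\,\mathrm{sd}(y_k)\le R$. The most recent lateral noise gives $\mathrm{Var}(y_k\mid\xi_k)\ge W_{11}$. Hence

$$\mathrm{corr}(\xi_k,y_k)^2\le1-\beta^2W_{11}/R^2<1.$$

The points of the ellipse with extreme $y$ are displaced from $\bar\xi_k$ by $\pm\beta\,\mathrm{corr}(\xi_k,y_k)\,\mathrm{sd}(\xi_k)$. They therefore have $0<\xi<L$ whenever $D\ge D_0$, for a constant $D_0$ independent of $L$.

Find the first step with $\bar\xi_k>L-D_0$, and the last earlier step with $\bar\xi_k<D_0$. On the stretch strictly between them, conditions 2 and 3 of Lemma V.3 hold with $J=[0,1]$.

Taking the minimum over this stretch, define

$$\gamma_L(t)=\min_k\big(\bar\xi_k/L+|t-hk|\big).$$

This function is 1-Lipschitz, and Lemma V.2 gives $\gamma_L(hk)=\bar\xi_k/L+O(1/L)$. Restrict it to the time span of the stretch, truncate its values to $[0,1]$, and prolong it for time $O(1/L)$ at each end. This produces a crossing, whose eigenvalue is at most $\tilde{\mathcal E}(V)$.

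The durations of these crossings may be unbounded, so we localize. Let $\varphi(t)=\sqrt{2/\tau_0}\cos(\pi t/\tau_0)$ for $|t|\le\tau_0/2$, and let it vanish elsewhere. For every test function $\psi$,

$$\iint\big|\partial_t[\varphi(t-t')\psi(t)]\big|^2\,dt\,dt'=\int\psi'^2+\frac{\pi^2}{\tau_0^2}\int\psi^2.$$

The same averaging preserves the potential term and the norm. For a large fixed $\tau_0$, some subinterval of length at most $\tau_0$ therefore has eigenvalue at most $\tilde{\mathcal E}(V)/2$. Its length is bounded below because $V$ is bounded.

Translate these subintervals to a common origin and apply the Arzelà–Ascoli theorem. The Dirichlet eigenvalue is continuous in the endpoints and under uniform convergence of the potential. Hence the limit path has a negative eigenvalue, even on a slightly shortened interval. For large $L$, that shortened interval is covered by the stretch. This contradicts Lemma V.3.

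*Construction: lateral axis.* Choose $\tilde v<v$ and a crossing $\gamma$ with $\tilde\Lambda(V\circ\gamma;[0,\tau])>0$. Extend $\gamma$ by constants. After mollifying and slightly enlarging the interval, we may assume that $\gamma$ is smooth and constant near both ends.

On a slightly larger interval still, the lowest eigenvalue $\Lambda_1$ is positive. Let $\psi>0$ be its eigenfunction. Then $\zeta=-\psi'/\psi$ satisfies $\tilde\ell^2(\zeta^2-\zeta')=V\circ\gamma-\Lambda_1$. By cutting off and approximating in $C^1$, we obtain $\zeta\in C_c^\infty(\mathbb R)$ with

$$\tilde\ell^2(\zeta^2-\zeta')\le V\circ\gamma-\Lambda_1/2\quad\text{near }[0,\tau].$$

Use Theorem IV.1(b) with small $\theta$ and zero lateral mean. By (15) and uniform continuity, for any fixed $C$ and all large $L$,

$$\beta\,\mathrm{sd}(y_k)<\rho(\xi) \tag{16}$$

whenever $-C\le k\le\tau/h+C$, $\ \xi\in[0,L]$ and $|\xi-L\gamma(hk)|\le C$.

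*Construction: forward axis.* Fix a stationary forward covariance $Z^{\rm hov}$ that satisfies the constraints strictly at rest; the proof of Lemma V.2 supplies one. Fix also a cruise at speed $\tilde v$, with vector $\hat z$ and covariance $Z^{\rm cr}$. It exists because a faster cruise vector can be scaled down. Take a constant $D_1$ larger than $2\beta$ times the position standard deviation in $Z^{\rm cr}$.

Hold the mean at $\xi=-R$, with envelope $Z^{\rm hov}$, until shortly before step $0$. Move it to $D_1$ by small rest-to-rest moves, which exist by controllability. Then splice the envelope to $Z^{\rm cr}$, with a small $\alpha$ independent of $L$. These maneuvers take a bounded number of steps.

Next follow $\xi_k^\circ=D_1+(L-2D_1)\gamma(hk)$. The numbers $\theta_k=(\xi^\circ_{k+1}-\xi^\circ_k)/\tilde v$ satisfy $|\theta_k|\le1$ and $\theta_{k+1}-\theta_k=O(h)$. The nominal mean $\xi_k^\circ\mathbf e_1+\theta_k\hat z$ thus satisfies the constraints with a fixed margin and the dynamics up to an $O(h)$ residual. A deadbeat correction gives an exact mean trajectory within $O(h)$ of it. This trajectory comes to rest at $L-D_1$ a bounded number of steps after the nominal one.

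Finally, splice back to $Z^{\rm hov}$ and move to $L+R$, again in a bounded number of steps.

*Construction: start and goal.* Repeating the two shrinking maneuvers of Assumption II.2 gives periodic envelopes $Z^{\mathcal I}$ and $Z^{\mathcal G}$ with positive margins. Choose $R_0$ so that a room contains the centered ellipses of $2Z^{\mathcal I}_k$, $2Z^{\mathcal G}_k$ and $2\,\mathrm{diag}(Z_*,Z^{\rm hov})$.

The two axes constructed above form a block-diagonal envelope. While the mean is at a room center, its ellipse lies in that room. At every other step, (16) and the choices of $D_1$ and $R_0$ put the ellipse's bounding rectangle in the free space.

For fixed $L$, all margins are uniform in $k$. Splice from $Z^{\mathcal I}$ in the distant past and to $Z^{\mathcal G}$ in the distant future, with $\alpha$ small enough to preserve them. Begin at the start of a period of $Z^{\mathcal I}$ and apply Lemma V.1(a). Stop at the end of a period of $Z^{\mathcal G}$. For small $\alpha$, the covariance there is at most $(1+\alpha)^2(c_{\mathcal G}-\delta)I\preceq\Sigma_{\mathcal G}$. The trajectory is sound. ∎

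**Proof of Corollary V.1.** Given a crossing, choose $t_0$ with $\gamma(t_0)=\frac12$. Then $[t_0-\frac12,t_0+\frac12]\subset[0,\tau]$ and $|\gamma(t)-\frac12|\le|t-t_0|$. Monotonicity in the interval and in the potential bounds the crossing's eigenvalue by $\Lambda(V;[0,1])$. The crossing $\gamma(t)=t$ attains this bound.

For $V\equiv-c$, the value is $\pi^2\ell^2-c$. Apply Theorem V.1, noting that widening a corridor preserves passability. ∎

**Proof of Theorem V.2.** Define $L$ by $L^{\nu+2}=\rho_\infty/\mu$, and take $\rho_0=\rho_\infty(1-c/L^2)$ for a fixed $c$. Below height $R$, the wall has the form (8) with $V(t)=|t|^\nu-c$. By scaling,

$$\Lambda(V;\mathbb R)=E_\nu\ell^{2\nu/(\nu+2)}-c.$$

It suffices to show that the sign of this number, when nonzero, decides passability for large $L$.

*Negative sign.* Choose $\tilde v>v$ and $\tau$ with $\tilde\Lambda(V;[-\tau,\tau])<0$. Suppose sound trajectories exist along a sequence $L\to\infty$. Label as $0$ the first step with $\bar\xi_k\ge0$. The start and goal are at distance much larger than $L$, so all steps with $|k|\le\tau/h+2$ occur. By Lemma V.2, a subsequence of the rescaled means converges uniformly to a 1-Lipschitz $\gamma$ with $\gamma(0)=0$.

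Keep the means and gains, but restart the covariance at zero one step before the window $|k|\le\tau/h$. This shrinks every covariance and every ellipse. The increments of $\xi$ have bounded variance, so now $\mathrm{sd}(\xi_k)\le CL$. Lemma V.3 applies with a large interval $J$ and gives $\tilde\Lambda(V\circ\gamma;[-\tau,\tau])\ge0$. This contradicts $V\circ\gamma\le V$.

*Positive sign.* Choose $\tilde v<v$ with $\Lambda_1=\tilde\Lambda(V;\mathbb R)>0$. Let $\psi>0$ be the ground state and put $\zeta_0=-\psi'/\psi$. Take a smooth $\vartheta$ that vanishes where $V\le\Lambda_1$, equals $\pi/2$ outside a compact set, and satisfies $\tilde\ell^2\vartheta'^2\le\Lambda_1/4$. For $\zeta=\zeta_0\cos^2\vartheta$,

$$\zeta^2-\zeta'=(\zeta_0^2-\zeta_0')\cos^2\vartheta-(\zeta_0\sin\vartheta\cos\vartheta-\vartheta')^2+\vartheta'^2.$$

After smoothing, we have $\zeta\in C_c^\infty(-\tau,\tau)$ for some $\tau$, and

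$$\tilde\ell^2(\zeta^2-\zeta')\le V-\Lambda_1/2\quad\text{on }\mathbb R.$$

In particular, $V\ge\Lambda_1/2$ for $|t|\ge\tau$.

Choose a nondecreasing path $\gamma_L$ from the rescaled start to the rescaled goal, at rest at both ends. Require $\gamma_L'\le1$, a uniform bound on $\gamma_L''$, and $\gamma_L(t)=t$ for $|t|\le\tau+1$. Repeat the construction in the proof of Theorem V.1 with $\xi_k^\circ=L\gamma_L(hk)$. There are no end walls, so the forward splices can take place at the start and goal positions.

For $|hk|\le\tau+1$, (6) and (15) give clearance as before. Elsewhere, clearance follows from $\eta_k\le\theta h^2$ and $V\ge\Lambda_1/2$. ∎

**Proof of Lemma V.1.** (a) For the stated gains, the Schur complement gives

$$\begin{bmatrix}I\\K_k\end{bmatrix}Z_k^{xx}\begin{bmatrix}I\\K_k\end{bmatrix}^T\preceq Z_k.$$

The comparison follows by induction. A constant envelope satisfies $Z^{xx}\succeq(A+BK)Z^{xx}(A+BK)^T+W$, which proves stability. Letting $k\to\infty$ gives $Z(K)\preceq Z$.

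(b) Put $Z_k=(1+\alpha)[(1-\theta_k)Z_k^0+\theta_kZ_k^1]$ with $\theta_k\in[0,1]$. Then

$$Z_{k+1}^{xx}-[A\ B]Z_k[A\ B]^T\succeq(1+\alpha)W-C|\theta_{k+1}-\theta_k|I.$$

The right side is at least $W$ if $\theta_k$ rises from $0$ to $1$ slowly enough. ∎

**Proof of Lemma V.2.** Average the forward block of the periodic envelope $Z^{\mathcal I}$ over one period. The result is a constant envelope. Lemma V.1(a) gives a forward gain satisfying the constraints strictly at rest, which we call the hover gain.

By controllability, $[A^f-I\ \ B^f]$ is onto. Slow cruises therefore exist, and $v>0$. Bounded one-step displacements give $v<\infty$.

Suppose the displacement bound fails. Then there are stretches of lengths $j\to\infty$ whose mean velocities converge to some $v^+$ with $|v^+|\ge\tilde v$. By symmetry, assume $v^+>0$.

Number the steps of a stretch $0,\dots,j-1$. Let $\Psi_{k,t}$ be the coefficient of $(W^f)^{-1/2}w^f_{k-t}$ in $z_k^f$ for $1\le t\le k$, and set it to zero for $t>k$. Every forward constraint gives

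$$|a^T\bar z_k^f|+\beta\Big(\sum_t\|a^T\Psi_{k,t}\|^2\Big)^{1/2}\le b.$$

For fixed $t$, the matrices $\Psi_{k,t}$ are uniformly bounded. The constraints bound their non-position rows, and the dynamics then bound the position row.

Average $\Psi_{k,t}$ and the non-position part of $\bar z_k^f$ over $k$. Along a diagonal subsequence, these averages converge to $\Psi_t$ and $\hat z$, where we set the position component of $\hat z$ to zero. Boundary terms in the averages vanish in the limit. Thus $\hat z$ solves the cruise equation at speed $v^+$, and $\Psi$ is a *response*, meaning that

$$\Psi_1^x=(W^f)^{1/2},\qquad \Psi_{t+1}^x=[A^f\ B^f]\Psi_t.$$

Convexity and Fatou's lemma give

$$|a^T\hat z|+\beta\Big(\sum_t\|a^T\Psi_t\|^2\Big)^{1/2}\le b. \tag{17}$$

In particular, the non-position rows of $\Psi_t$ tend to zero.

Modify $\Psi$ from a large time onward. First use controllability to remove its small non-position state. Then return its position row to zero in $j'$ equal rest-to-rest moves, which add $O(1/j')$ to the sum of squares. We obtain a finitely supported response that violates (17) by an arbitrarily small amount.

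Fix a small $\theta>0$. Mix this response and $\hat z$, with weight $1-\theta$, with the hover gain's response and zero mean, with weight $\theta$. If the violation is small enough, all the inequalities become strict.

For the mixed response, $\sum_t\Psi_t\Psi_t^T$ is a constant envelope. Lemma V.1(a) now gives a cruise at speed $(1-\theta)v^+>v$, a contradiction. ∎

**Proof of Lemma V.3.** The two extreme points of the ellipse are

$$\big(\bar\xi_k\pm\chi_k,\ \bar y_k\pm\beta\,\mathrm{sd}(y_k)\big),\qquad \chi_k=\frac{\beta\,\mathrm{Cov}(\xi_k,y_k)}{\mathrm{sd}(y_k)}.$$

Condition 3 gives $2\beta\,\mathrm{sd}(y_k)\le\rho(\bar\xi_k+\chi_k)+\rho(\bar\xi_k-\chi_k)$. Squaring as in (15),

$$\eta_k\le\frac{h^2\kappa}{2\tilde\ell^2}\left[V\Big(\frac{\bar\xi_k+\chi_k}L\Big)+V\Big(\frac{\bar\xi_k-\chi_k}L\Big)\right]+O(h^4). \tag{18}$$

Thus $\eta_k\le C_0h^2$, and both (5) and (11) apply.

The vector $g_k=\mathrm{Cov}(x_k,\xi_k)$ satisfies $g_0=O(L)$ and

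$$\begin{aligned}g_{k+1}&=Fg_k+B\,\mathrm{Cov}(e_k,\xi_k)+\mathrm{Cov}(x_{k+1},\xi_{k+1}-\xi_k)\\&=Fg_k+O(L\sqrt{d_k}+1).\end{aligned}$$

Stability and (11) give $\sum\|g_k\|^2\le CL^2$. By condition 2, $\sum(\chi_k/L)^2\le C$. For each $\theta>0$, at most $C/\theta^2$ steps therefore have $|\chi_k|>\theta L$. These steps contribute $o(1)$ to a Riemann sum of mesh $h$.

Insert (18) into (5) and let $L\to\infty$. Condition 1 and the uniform continuity of $V$ give

$$\frac{\kappa}{\tilde\ell^2}\int(V\circ\gamma)\psi^2+\kappa\int\psi'^2\ge0$$

for every $\psi\in C_c^\infty(0,\tau)$. Since $\kappa>0$, this is the claim. ∎

## References

[1] A. Rose, C. Jewison, and J. P. How, "PRISM: Efficient and locally optimal probabilistic planning with reachability guarantees," arXiv:2606.26413, 2026.

[2] A. Agha-mohammadi, S. Chakravorty, and N. M. Amato, "FIRM: Sampling-based feedback motion-planning under motion uncertainty and imperfect measurements," *Int. J. Robotics Research*, vol. 33, 2014.

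[3] K. Okamoto, M. Goldshtein, and P. Tsiotras, "Optimal covariance control for stochastic systems under chance constraints," *IEEE Control Systems Letters*, vol. 2, 2018.

[4] G. Rapakoulias and P. Tsiotras, "Discrete-time optimal covariance steering via semidefinite programming," *IEEE Conf. Decision and Control*, 2023.

[5] F. Liu and P. Tsiotras, "Reachability and controllability analysis of the state covariance for linear stochastic systems," arXiv:2406.14740, 2024.

[6] N. Kumagai and K. Oguri, "On the optimality of Markovian policies for chance-constrained covariance steering," arXiv:2608.22589, 2026.

[7] G. Zhu, M. A. Rotea, and R. Skelton, "A convergent algorithm for the output covariance constraint control problem," *SIAM J. Control and Optimization*, vol. 35, 1997.

[8] G. Schildbach, P. Goulart, and M. Morari, "Linear controller design for chance constrained systems," *Automatica*, vol. 51, 2015.

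[9] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Comm. Mathematical Physics*, vol. 74, 1980.

[10] P. Ritchie, Ö. Karabacak, and J. Sieber, "Inverse-square law between time and amplitude for crossing tipping thresholds," *Proc. Royal Society A*, vol. 475, 2019.

[11] C. Beekmann and K. Lux-Gottschalk, "Optimal control of nonautonomous saddle node bifurcations," arXiv:2607.10217, 2026.

[12] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mechanics and Analysis*, vol. 45, 1972.

[13] W. A. Coppel, *Disconjugacy*, Lecture Notes in Mathematics 220, Springer, 1971.

[14] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer, 1987.

[15] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, 2006.
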